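# Stagnation thresholds of the normal splitting preconditioner with optimal and superoptimal circulants for attractive fractional Schrödinger equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CNAS preconditioner of Cheng and Yang for one-dimensional attractive fractional Schrödinger equations contains a parameter $\omega$ and a circulant approximation of a Toeplitz matrix of order $M$. It performs poorly with the superoptimal circulant, and the choice of $\omega$ has been suggested as the cause. We determine the best that any $\omega$ can achieve as $M\to\infty$ through even values. We fix the order $1<\alpha<2$, the interval, the time step and a bound on the diagonal term. We study full GMRES for the real block system, in exact arithmetic and in the worst case over diagonal terms and right-hand sides. With the superoptimal circulant, for every $\omega$, the relative residual remains $1-o(1)$ for $(1-\delta)\kappa_\alpha M^{1-1/(2\alpha)}$ steps, where $\kappa_\alpha$ is explicit and $\delta>0$ is arbitrary. For $\omega=\log M$, it is exponentially small in $M^{1-1/(2\alpha)}$ after $(1+\delta)\kappa_\alpha M^{1-1/(2\alpha)}$ steps. With T. Chan's circulant, the best iteration count is $M^{(\alpha-1)/2+o(1)}$.

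## 1 Introduction

Path integrals over Lévy flights lead to Schrödinger equations with a fractional power of the Laplacian [11]. We consider the one-dimensional coupled model

$$
i\partial_tu_l-\gamma(-\Delta)^{\alpha/2}u_l+\rho\,(|u_l|^2+\beta|u_{3-l}|^2)\,u_l=0,\qquad l=1,2, \tag{1.1}
$$

with $1<\alpha<2$, $\gamma>0$, $\beta\ge0$ and an attractive interaction $\rho>0$. The linearly implicit conservative difference (LICD) scheme [17] produces systems $(D-T+iI)\mathbf u=\mathbf b$ of order $M$. Here $T$ is Toeplitz and positive definite, and $D$ is diagonal and nonnegative.

Cheng and Yang [8] split a real block form of this system into a normal and an anti-symmetric part. Replacing $T$ by a circulant gives their circulant improved normal and anti-symmetric (CNAS) preconditioner, which has a parameter $\omega>0$. Related methods appear in [7, 18].

The theory in [8] concerns Strang's circulant, but its first table compares seven circulants at $\alpha=1.9$ and $M=6400$. T. Chan's optimal circulant [6] needs 7 GMRES iterations, five others need 8, and Tyrtyshnikov's superoptimal circulant [15] needs 220. The authors suggest that the best $\omega$ for the last one may lie outside the range $(0,4]$ that they tested. We ask: *how many iterations do the optimal and superoptimal circulants need when $\omega$ is chosen in the best possible way?*

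Two lines of earlier work bear on this question. The first concerns Hermitian Toeplitz systems. The superoptimal circulant clusters the spectrum for positive symbols in the Wiener class [5]. When the symbol vanishes, T. Chan's circulant can produce a growing number of outliers [9, 14, 16], and negative results for the superoptimal circulant are given in [10]. The second line, due to Beckermann and Kuijlaars [3] and refined in [2], estimates conjugate gradient errors through the constrained equilibrium problem of [13]. To our knowledge, neither gives a sharp iteration count for these circulants. They also do not cover the CNAS matrix, which is nonnormal and has only $o(M)$ small eigenvalues.

Fix the interval, the time step, a bound on $D$ and a tolerance in $(0,1)$. Let $k_*$ be the number of full GMRES steps for the real block system, in the worst case over $D$ and $\mathbf b$, minimized over all $\omega>0$. For the superoptimal circulant we prove that, as $M\to\infty$ through even values,

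$$
k_*\sim\kappa_\alpha M^{1-\frac1{2\alpha}},\qquad 
\kappa_\alpha=\frac1\pi\left(\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2}\right)^{\frac1{2\alpha}}\mathrm B\!\left(\frac1{2\alpha},\frac12\right)\min_{u>0}\frac{(\sinh u)^{1/\alpha}}{u}. \tag{1.2}
$$

Here $\mathrm B$ is the beta function; for example, $\kappa_{1.5}\approx1.59$ and $\kappa_{1.9}\approx1.84$. The constant does not depend on any of the fixed data or on the tolerance, because GMRES stagnates completely up to the threshold and then converges abruptly. For every fixed $\omega$, the worst-case count has the same order. For T. Chan's circulant we prove $k_*=M^{(\alpha-1)/2+o(1)}$. Thus the best circulant in the table of [8] is also mesh dependent in the worst case.

Sections 2 and 3 describe the linear system and the preconditioners. Section 4 locates and separates eigenvalues of the preconditioned matrix, and Section 5 solves the associated extremal problem. Stagnation is proved in Section 6 and convergence in Section 7. Section 8 discusses complexity, and Section 9 concludes.

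## 2 The discretization and the linear system

Truncate (1.1) to a fixed interval with zero exterior values. Use $M$ interior points, mesh size $h$ and a fixed time step $\tau$. The LICD scheme gives

$$
(D-T+iI)\mathbf u^{n+1}=(T-D+iI)\mathbf u^{n-1},\qquad T=\mu T_0,\qquad \mu=\gamma\tau h^{-\alpha}\asymp M^\alpha,
$$

where

$$
T_0=[c_{m-n}],\qquad c_k=\frac{(-1)^k\,\Gamma(\alpha+1)}{\Gamma(\alpha/2-k+1)\Gamma(\alpha/2+k+1)}.
$$

The symbol of $T_0$ is $f(\theta)=(2\sin(\theta/2))^\alpha$ for $0\le\theta\le2\pi$. We have $\sum_kc_k=0$ and $-c_k\asymp|k|^{-1-\alpha}$ for $k\ne0$, so Gershgorin's theorem gives $\lambda_{\min}(T)\gtrsim1$. The diagonal of $D$ consists of the values of $\rho\tau(|u_l^n|^2+\beta|u_{3-l}^n|^2)$. We fix $\nu>0$ and allow every diagonal $D$ with $0\le D\le\nu I$.

The real block matrix used in [8] is

$$
\mathcal R=\begin{bmatrix}I&T-D\\D-T&I\end{bmatrix}.
$$

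Under the isometry $(x_1,x_2)\mapsto x_1-ix_2$, it acts as $A=I+i(T-D)$. GMRES for the block system therefore minimizes over polynomials with *real* coefficients.

Throughout, $M$ is even and large, $q=1/(2\alpha)$ and $L=\log^3M$. Implied constants may depend on quantities fixed independently of $M$. They do not depend on $D$, or on $\omega$ unless it is declared fixed. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the trace norm.

## 3 Preconditioning

For a circulant $C=\mu C_0$, the CNAS preconditioner acts as $P=((\omega+1)I+iC)(\omega I-iD)$. Put

$$
\varpi=\frac{\omega+1}{\mu},\qquad S=\frac{C_0-i\varpi I}{1+\varpi}.
$$

Up to a positive factor, which does not affect GMRES, $P^{-1}A$ equals

$$
B=(I-iD/\omega)^{-1}S^{-1}\bigl(T_0-(D+iI)/\mu\bigr). \tag{3.1}
$$

The worst-case relative residual after $k$ steps is

$$
\psi_k(\omega)=\sup_{0\le D\le\nu I}\ \max_{\|b\|=1}\ \min\{\|p(B)b\|:\ p\in\mathbb R[z],\ \deg p\le k,\ p(0)=1\}.
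$$

All results also hold for right preconditioning. Indeed, the lower bounds use only eigenvalues, and the upper bounds absorb the condition number $O(M^\alpha)$ of the similarity $A$.

Let $\theta_j=2\pi j/M$ and $\mathbf e_\theta=M^{-1/2}(e^{i\theta(n-1/2)})_{n=1}^M$. The eigenvalue of $C_0$ on $\mathbf e=\mathbf e_{\theta_j}$ is $\mathbf e^*T_0\mathbf e$ for T. Chan's circulant. It is $\|T_0\mathbf e\|^2/\mathbf e^*T_0\mathbf e$ for the superoptimal circulant [6, 15].

Let $\widehat C$ be the circulant with eigenvalues $f(\theta_j)$, put $H=T_0-\widehat C$, and let $J$ be the reversal matrix. The matrices $T_0$, $C_0$ and $\widehat C$ preserve the two *parities* $Jx=\pm x$. These subspaces have orthonormal cosine and sine bases with frequencies $\theta_j\in[0,\pi]$. Finally, let $\epsilon_M\to0$ be any positive sequence and put
$$\Sigma=\{0<|\theta|<\epsilon_M,\ |\arg\theta|<\pi/20\}.$$

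**Lemma 3.1.**

(a) For every fixed $N$, $H$ is within $M^{-N}$ of a real symmetric matrix of rank $O(\log^2M)$.

(b) On each parity, $H=X^TX$, where $X$ maps into a complex $L^2$ space and the transpose refers to its bilinear pairing. The basis vector with frequency $\theta_j\in(0,\pi)$ is sent to $M^{-1/2}\xi(\theta_j)$, where $\xi$ is bounded on $[0,\pi]\cup\Sigma$ and analytic on $\Sigma$. The operator $X$ is also within $M^{-N}$ of one of rank $O(\log^2M)$.

(c) The eigenvalues of $C_0$ are values $g(\theta_j)$ of a function that is analytic on $\Sigma$. Uniformly on $[0,\pi]\cup\Sigma$, we have $g=(1+o(1))(f+f_1)$ and $|g-f|\lesssim|f_1|$, where

$$
f_1=\frac{a_1}{M}\quad\text{(T. Chan)},\qquad f_1=\frac{a_2}{a_1+Mf}\quad\text{(superoptimal)}.
$$

Here $a_1>0$ depends only on $\alpha$, and $a_2=\Gamma(2\alpha-1)/\Gamma(\alpha)^2$.

*Proof.* The beta integral gives, for $k\ge1$,

$$
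-c_k=\int_0^1t^{k-1}\,d\varrho(t),\qquad d\varrho=\pi^{-1}\sin(\pi\alpha/2)\,t^{-\alpha/2}(1-t)^\alpha\,dt.
$$

Note that $\int(1-t)^{-2}d\varrho<\infty$. The entries of $\widehat C$ are $\sum_lc_{m-n+lM}$. Hence, with $\mathbf t=(1,t,\dots,t^{M-1})^T$,

$$
H=\int\frac{\mathbf t(J\mathbf t)^T+(J\mathbf t)\mathbf t^T}{1-t^M}\,d\varrho. \tag{3.2}
$$

The vector $\mathbf t$ has norm at most $\sqrt M$ for complex $|t|\le1$. Expand it to Taylor order $O(\log M)$ about the midpoint of each of the first $O(\log M)$ intervals $[1-2^{-l},1-2^{-l-1}]$, and replace it by its value at 1 on the rest. All these vectors are then within any prescribed power of $1/M$ of one subspace of dimension $O(\log^2M)$. This proves (a).

Put $\varphi_t(\theta)=e^{i\theta/2}/(1-te^{i\theta})$. On $[0,\pi]\cup\Sigma$ we have $|\varphi_t(\pm\theta)|\lesssim(1-t)^{-1}$. At grid points,

$$
\mathbf t^T\mathbf e_\theta=M^{-1/2}(1-t^M)\varphi_t(\theta),\qquad J\mathbf e_\theta=\mathbf e_{-\theta}.
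$$

Thus (3.2) gives (b) with $\xi=(1-t^M)^{1/2}(\varphi_t(\theta)\pm\varphi_t(-\theta))\in L^2(\varrho)$. The columns at $0$ and $\pi$ carry an extra factor $2^{-1/2}$. Since $X$ is real or purely imaginary, its singular values are square roots of singular values of $H$.

At grid points we also have $H\mathbf e_\theta=M^{-1/2}\mathbf h(\theta)$, where $\mathbf h(\theta)=\int(\varphi_t(-\theta)\mathbf t+\varphi_t(\theta)J\mathbf t)\,d\varrho$. Define

$$
\tilde a_1=\int(1-t^M)\bigl(\varphi_t(\theta)^2+\varphi_t(-\theta)^2\bigr)d\varrho,\qquad \tilde a_2=\mathbf h(-\theta)^T\mathbf h(\theta).
$$

The two circulants correspond to

$$
g=f+\frac{\tilde a_1}{M}\qquad\text{and}\qquad g=f+\frac{f\tilde a_1+\tilde a_2}{Mf+\tilde a_1}.
$$

With $s_n=\sum_{k\ge n}|c_k|\asymp n^{-\alpha}$, the $n$th entry of $\mathbf h$ is $O(s_n+s_{M+1-n})$. So $\tilde a_1$ and $\tilde a_2$ are bounded. By dominated convergence, as $M\to\infty$ and $\theta\to0$ they tend to $a_1=2\sum s_n$ and $a_2=2\sum s_n^2$. Parseval's identity gives

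$$
a_2=\frac1{2\pi}\int_0^{2\pi}\frac{f^2}{4\sin^2(\theta/2)}\,d\theta=\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2}.
$$

This proves (c) for small $\theta$. Away from zero, $g-f=O(1/M)$. ∎

Call an operator *thin* if it is the sum of one of rank $O(\log^2M)$ and norm $M^{O(1)}$ and one of trace norm $O(1)$. Multiplying $H$ or $X$ by factors of norm $M^{O(1)}$ gives a thin operator. For thin $Z$, Weyl's singular value inequalities give

$$
|\det(I+Z)|\le e^{O(L)},\qquad \|\operatorname{adj}(I+Z)\|\le e^{O(L)}, \tag{3.3}
$$

where the second bound is used only for matrices.

## 4 The eigenvalues of the preconditioned matrix

We start from a small constant diagonal. Put $\omega_0=\min(1,\omega)$, $d=\nu\omega_0/\log M$ and $\zeta=(d+i)/\mu$. For $D=dI$,

$$
B=(1-id/\omega)^{-1}B_d,\qquad B_d=S^{-1}(T_0-\zeta I),
$$

and the scalar factor tends to 1. Define

$$
\lambda(\theta)=(1+\varpi)\frac{f-\zeta}{g-i\varpi},\qquad \Lambda(\theta)=\frac{(1+\varpi)f}{|f+f_1-i\varpi|}.
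$$

The function $\Lambda$ increases on $(0,\pi]$, because $f_1/f$ and $\varpi/f$ decrease.

Fix $\delta_0>0$ and $K\ge1$. Call $\theta$ *admissible* if

$$
M^{\delta_0-1}\le\theta\le\epsilon_M/2,\qquad f\le K(f_1+\varpi).
$$

The admissible points form an interval. On it, $\Lambda\gtrsim M^{-\alpha}$, and differentiation gives $\theta\Lambda'/\Lambda\asymp1$.

**Lemma 4.1.** One can remove at most $L^2$ intervals, of total length at most $L^5/M$, from the admissible interval so that the following holds. For each parity and each remaining interval, there is a string of points $\tilde\theta_l$ whose real parts run through that interval, with

$$
\tilde\theta_{l+1}-\tilde\theta_l=\frac{2\pi+o(1)}{M},\qquad |\operatorname{Im}\tilde\theta_l|\le\frac{2L^2}{M}.
$$

Each $\lambda(\tilde\theta_l)$ is a simple eigenvalue of $B_d$ on that parity. It is surrounded by a contour of bounded length that encloses at most one eigenvalue of each parity, and on which $\|(zI-B_d)^{-1}\|\le e^{O(L^2)}$.

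*Proof. Step 1: the curve $\lambda$.* Let $\vartheta$ be an admissible grid point. Lemma 3.1(c) gives
$$\lambda=(1+o(1))\frac{(1+\varpi)f}{f+f_1-i\varpi}$$
for $|\theta-\vartheta|\le\vartheta/10$, and also for real $\theta\in[M^{\delta_0/2-1},\pi]$. At smaller grid points, $|\lambda(\theta_j)|=o(\Lambda(\vartheta))$.

Cauchy's estimates and the monotonicity of $\Lambda$ now give a disc $\mathbb D$ centred at $\vartheta$, of radius $\asymp\vartheta$, with the following properties. On $\mathbb D$, $\lambda$ is injective and

$$
\vartheta\operatorname{Re}(\log\lambda)'\gtrsim1,\qquad \vartheta\,|(\log\lambda)'|\le K_0, \tag{4.1}
$$

where $K_0$ is absolute. For all $\theta\in\mathbb D$ and all $j$,

$$
\begin{aligned}
|\lambda(\theta)-\lambda(\theta_j)|&\gtrsim\Lambda(\vartheta)\min(1,|\theta-\theta_j|/\vartheta),\\
\bigl||\lambda(\theta_j)|-|\lambda(\vartheta)|\bigr|&\gtrsim|\lambda(\theta_j)-\lambda(\vartheta)|.
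\end{aligned} \tag{4.2}
$$

We take the radius to be an odd multiple of $\pi/M$.

*Step 2: a two-term characteristic equation.* Restrict to one parity and write $T_0-\zeta I-zS=\mathcal G(z)+H$. The matrix $\mathcal G(z)$ is diagonal, with entries $(g(\theta_j)-i\varpi)(\lambda(\theta_j)-z)/(1+\varpi)$. Put

$$
\Delta(z)=\det(I+\mathcal G(z)^{-1}H)=\det(I+X\mathcal G(z)^{-1}X^T).
$$

The operator $\mathcal K(\theta)=X\mathcal G(\lambda(\theta))^{-1}X^T$ has simple poles at the grid points of $\mathbb D$. Its residues agree with those of $\cot(M\theta/2)R(\theta)$, where

$$
R=-\frac{(1+\varpi)\,\xi\xi^T}{2(g-i\varpi)\lambda'}.
$$

This operator is analytic, has rank at most one, and has norm $M^{O(1)}$. Hence

$$
F_\pm=\det\bigl(I+\mathcal K+(\pm i-\cot(M\theta/2))R\bigr)
$$

are analytic in $\mathbb D$. By (4.2) and (3.3), $|F_\pm|\le e^{O(L)}$ on $\partial\mathbb D$, and therefore on $\mathbb D$. A determinant is affine along a rank-one direction, so

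$$
2i\sin(M\theta/2)\,\Delta(\lambda(\theta))=F_+e^{iM\theta/2}-F_-e^{-iM\theta/2}. \tag{4.3}
$$

In $\mathbb D$, $\det\mathcal G(\lambda(\theta))$ is a nonvanishing multiple of $\sin(M\theta/2)$. The zeros of (4.3) thus give the eigenvalues in $\lambda(\mathbb D)$, with multiplicity.

*Step 3: $F_\pm$ are not too small.* At $z_*=-|\lambda(\vartheta)|$, the imaginary part of $\mathcal G+H$ is at most $-I/\mu$. Its inverse has norm at most $\mu$, so
$$|1/\Delta(z_*)|=|\det(I-(\mathcal G+H)^{-1}H)|\le e^{O(L)}.$$

By (4.2), a point $z$ of the circle $|z|=|\lambda(\vartheta)|$ has distance $\gtrsim|z-\lambda(\vartheta)|$ from every pole of $\Delta$. We can therefore join $z_*$ to either side of $\lambda(\vartheta)$ by a bounded chain of discs along this circle, of radius $\asymp\Lambda(\vartheta)$, on which $|\Delta|\le e^{O(L)}$. By (4.1), the preimage of the circle crosses the real axis transversally.

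The three-circles theorem now gives two points of $\frac12\mathbb D$, one in each half-plane, with $|\operatorname{Im}\theta|\gtrsim\vartheta$ and $|\Delta(\lambda(\theta))|\ge e^{-O(L)}$. At these points, (4.3) shows that $\Delta$ equals $F_-$ or $F_+$, respectively, up to $e^{-cM^{\delta_0}}$.

By Jensen's formula, each $F_\pm$ has $O(L)$ zeros $z_l$ in $\frac34\mathbb D$. Harnack's inequality then gives

$$
F_\pm=e^{\phi_\pm}\prod_l\frac{\theta-z_l}{\vartheta},\qquad |\operatorname{Re}\phi_\pm|+\vartheta|\phi_\pm'|=O(L)\quad\text{on }\tfrac23\mathbb D.
$$

*Step 4: the roots.* Divide the admissible interval into $O(\log M)$ pieces, each contained in some $\frac12\mathbb D$. Remove all points within $2L^3/M$ of an endpoint or of some $\operatorname{Re}z_l$, for either parity. In the $L^3/M$-neighbourhood of a remaining interval,

$$
\bigl|\log|F_\pm|\bigr|\le L^2,\qquad F_\pm'/F_\pm=o(M).
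$$

The zeros of (4.3) there solve $\Psi(\theta)\in2\pi\mathbb Z$, where $\Psi=M\theta-i\log(F_+/F_-)$. Since $\Psi'=M(1+o(1))$ and $|\operatorname{Im}(\Psi-M\theta)|\le2L^2$, they are simple and form the stated string.

About each root, choose a circle of radius between $1/M$ and $2/M$ at distance $\gtrsim1/M$ from the grid and from the roots of both parities. On it, (4.3) gives $|\Delta|\ge e^{-O(L^2)}$. The adjugate bound in (3.3) then gives the resolvent estimate on its image under $\lambda$. ∎

Eigenvalues of opposite parity may coincide, and GMRES could then remove two of them with one root. The next lemma excludes this for a suitable $D$.

**Lemma 4.2.** There is a diagonal $D$ with $0\le D\le\nu I$ for which $B$ has one eigenvalue within $e^{-L^3/2}$ of each number $\lambda(\tilde\theta_l)/(1-id/\omega)$, both parities being counted. These eigenvalues have mutual distances at least $e^{-2L^3}$. If $C$ is superoptimal and $\varpi=O(M^{-1/2})$, those of modulus $\gtrsim1$ have imaginary part at least $M^{-2}$.

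*Proof.* Put $\epsilon=e^{-L^3}$ and $D=dI+\epsilon\omega_0\operatorname{diag}(\eta_j)$, with independent $\eta_j$ uniform on $[0,1]$. Let $E_j$ be the $j$th coordinate projector. Then

$$
(1-id/\omega)B=B_d+\epsilon\sum_j\eta_jW_j+O(M^{O(1)}\epsilon^2),\qquad 
W_j=\omega_0\left(\frac{iE_jB_d}{\omega-id}-\frac{S^{-1}E_j}{\mu}\right).
$$

Inside the contours of Lemma 4.1, the maximum principle bounds the resolvent by $e^{O(L^2)}$ divided by the distance to the enclosed eigenvalues. So the eigenvalues move by at most $e^{O(L^2)}\epsilon$. It suffices to separate pairs $\lambda_+,\lambda_-$ of opposite parity with $|\lambda_+-\lambda_-|\le\epsilon^{1/2}$.

Let $x_\pm$ be unit eigenvectors for such a pair. The dual left eigenvectors are $y_\pm=Sx_\pm/(x_\pm^TSx_\pm)$, and they have norm $e^{O(L^2)}$. Put $w_j=[y_a^TW_jx_b]_{a,b=\pm}$. The perturbed pair is the spectrum of

$$
\operatorname{diag}(\lambda_+,\lambda_-)+\epsilon\sum_j\eta_jw_j+O(e^{O(L^2)}\epsilon^2).
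$$

Its squared gap is $\epsilon^2\mathcal Q(\eta)+O(e^{O(L^2)}\epsilon^{5/2})$. Here $\mathcal Q$ is a quadratic polynomial whose homogeneous quadratic part is the discriminant $\operatorname{disc}(\sum\eta_jw_j)$, with $\operatorname{disc}=\operatorname{tr}^2-4\det$.

Write $x=x_+$. The identity $\lambda_+Sx=(T_0-\zeta I)x$ gives

$$
(w_j)_{++}=\frac{\omega_0}{\mu(\omega-id)}\,\frac{x_j\,[((1-\omega)I+iT)x]_j}{x^TSx}.
$$

We have $|1-\omega+ix^*Tx|\gtrsim1+\omega$, $\omega_0/|\omega-id|\gtrsim1/(1+\omega)$ and $\|S\|\lesssim1$. Hence $|(w_j)_{++}|\ge M^{-3}$ for some $j$. Denote the diagonal entries of this $w_j$ by $b_+$ and $b_-$.

The vectors $W_jx_\pm$ would be parallel if $\lambda_+=\lambda_-$, so $\det w_j=O(e^{O(L^2)}\epsilon^{1/2})$. For $j'=M+1-j$, parity gives $w_j+w_{j'}=2\operatorname{diag}(b_+,b_-)$. Therefore

$$
\operatorname{disc}w_j=(b_++b_-)^2+o(M^{-6}),\qquad \operatorname{disc}(w_j+w_{j'})=4(b_+-b_-)^2.
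$$

So $\mathcal Q$ has a quadratic coefficient of size $\gtrsim M^{-6}$ involving only $\eta_j$ and $\eta_{j'}$. The Remez inequality in these two variables gives $\Pr(|\mathcal Q|\le M^{-10})=O(M^{-2})$. There are at most $M$ pairs, so one choice of $\eta$ separates them all.

For the last assertion, first take $D=dI$. Let $\langle\cdot\rangle$ denote the Rayleigh quotient at an eigenvector with eigenvalue $z$. Then

$$
z=\frac{1+\varpi}{1-id/\omega}\cdot\frac{\langle T\rangle-d-i}{\langle C\rangle-i(\omega+1)}.
$$

The number $R_0=|\langle C\rangle-i(\omega+1)|$ satisfies $M^{\alpha-1/2}\lesssim R_0\lesssim M^\alpha$. If $|z|\gtrsim1$, then $\langle T\rangle-d\gtrsim R_0$, and so

$$
\arctan(d/\omega)+\frac{\omega-O(1)}{R_0}\le\arg z\le\frac\pi2+o(1).
$$

The left side is $\gtrsim1/R_0$ if $\omega$ exceeds a suitable constant, and $\gtrsim1/\log M$ otherwise. Thus $\operatorname{Im}z\gtrsim M^{-\alpha}$, and the perturbation preserves this bound. ∎

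For the superoptimal circulant, the critical scale is

$$
\theta_*=(a_2/M)^q,\qquad n_0=M\theta_*/\pi,\qquad w=\varpi/\theta_*^\alpha.
$$

Put $\theta=y\theta_*$ and $s=y^{2\alpha}/(1+y^{2\alpha})$. If $w$ converges, and we denote its limit by $w$ as well, then $\lambda(\theta)$ converges locally uniformly in $y>0$ to

$$
z_w(s)=\frac1{1+v^2-iwv},\qquad v=y^{-\alpha}=\sqrt{1/s-1}. \tag{4.4}
$$

The two parities together have asymptotic counting measure $n_0\,dy=n_0\,d\sigma(s)$, where

$$
\sigma([0,s])=\left(\frac s{1-s}\right)^q.
$$

## 5 The extremal measure

Let $G_a$ be the Green function of the complement of $[a,1]$. Write $a=\tanh^2u$ and $\mathrm B_q=\mathrm B(q,\frac12)$. For $0\le x\le a$,

$$
G_a(x,\infty)=2\operatorname{arsinh}\sqrt{\frac{a-x}{1-a}},\qquad G_a(0,x)=2\operatorname{artanh}\sqrt{\frac{a-x}{a(1-x)}}.
$$

Substituting $s/(1-s)$ and integrating by parts gives

$$
G_a(0,\infty)=2u,\qquad \int_0^aG_a(0,s)\,d\sigma(s)=\mathrm B_q\sinh^{2q}u. \tag{5.1}
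$$

Let $t_*$ be the minimum of the second quantity divided by the first. It is attained at the point $a_*$ where $u=\alpha\tanh u$. By (1.2),

$$
2t_*n_0=\kappa_\alpha M^{1-q}.
$$

For a measure $\chi$, put $U_\chi(x)=\int\log|1-x/s|\,d\chi(s)$.

The next proof uses the balayage and endpoint differentiation of [2, 3]. Their usual monotonicity hypothesis on the density (see [2, Lemma 1.5]) fails for $\sigma$, so we check the required signs directly.

**Lemma 5.1.** There is a positive measure $\chi_*\le\sigma$ of mass $t_*$, equal to $\sigma$ on $[0,a_*]$ and with density $O(s^{q-1}(1-s)^{-1/2})$, such that $U_{\chi_*}\ge0$ on $[0,1]$.

*Proof.* Define

$$
t(a)=\int_0^a\sqrt{\frac{1-s}{a-s}}\,d\sigma(s)=q\mathrm B_q\,a^{q-1/2}(1-a)^{-q}.
$$

This function decreases up to $a=1-2q$ and increases afterwards. The equation $u=\alpha\tanh u$ gives $t(a_*)=t_*$. It also gives $a_*>1-2q$, since $\cosh^2u>u\coth u$.

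Let $\mathrm{eq}_a$ be the equilibrium measure of $[a,1]$, and let $\operatorname{Bal}$ denote balayage onto that interval. Put

$$
\chi_a=\sigma|_{[0,a]}+t(a)\,\mathrm{eq}_a-\operatorname{Bal}(\sigma|_{[0,a]}).
$$

Its mass is $t(a)$. Its density at $x\in(a,1)$ is

$$
\frac{t(a)-\int_0^a\frac{\sqrt{(a-s)(1-s)}}{x-s}\,d\sigma(s)}{\pi\sqrt{(x-a)(1-x)}}
=\frac1\pi\sqrt{\frac{x-a}{1-x}}\int_0^a\sqrt{\frac{1-s}{a-s}}\,\frac{d\sigma(s)}{x-s}.
$$

The right side is positive and tends to $\sigma'(x)$ as $a\uparrow x$. The derivative of the left side in $a$ is $t'(a)\,\mathrm{eq}_a'(x)$. Hence

$$
\chi_b-\chi_a=\int_a^bt'(s)\,\mathrm{eq}_s\,ds. \tag{5.2}
$$

Since $t'>0$ beyond $a_*$, the measure $\chi_*=\chi_{a_*}$ satisfies $\chi_*\le\sigma$. The density bound follows from the formula.

Up to an additive constant, $\int\log|x-s|\,d\chi_a(s)$ equals

$$
\Theta_a(x)=t(a)G_a(x,\infty)-\int_0^aG_a(x,s)\,d\sigma(s),
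$$

which vanishes on $[a,1]$. By (5.1), $\Theta_{a_*}(0)=0$, so $U_{\chi_*}=\Theta_{a_*}$. By (5.2), and since $\Theta_a(0)\to0$ as $a\to0$,

$$
\Theta_{a_*}(x)=\int_0^{a_*}t'(a)G_a(0,\infty)\,r_x(a)\,da,\qquad r_x(a)=\frac{G_a(x,\infty)}{G_a(0,\infty)}.
$$

The ratio $r_x(a)$ vanishes for $a\le x$. Otherwise it equals $\operatorname{arsinh}(cz)/\operatorname{arsinh}z$, with $c=\sqrt{1-x/a}$ and $z=\sqrt{a/(1-a)}$. This increases in $c$. It also increases in $z$, because $\tanh u/u$ decreases. Thus $r_x$ is nondecreasing in $a$.

The weight $t'(a)G_a(0,\infty)$ has integral $\Theta_{a_*}(0)=0$ and changes sign once, from negative to positive. Hence $\Theta_{a_*}(x)\ge0$. ∎

The next lemma thins this measure near zero and transfers it to the curves (4.4). This is the step that makes the lower bound independent of $\omega$.

**Lemma 5.2.** Let $t<t_*$ and $w\ge0$. There are $q'>q$ and $K_2$ with the following property. For every $\eta>0$, there is a positive measure $\chi\le\sigma$ of mass greater than $t$, compactly supported in $(0,1)$, such that

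$$
\mathcal U(z):=\int\log\left|\Bigl(1-\frac z{z_w(s)}\Bigr)\Bigl(1-\frac z{\overline{z_w(s)}}\Bigr)\right|d\chi(s)\ge-\eta\quad\text{on the curve }z_w,
$$

and $\int\log(1+r/|z_w(s)|)\,d\chi(s)\le K_2r^{q'}$ for all $r>0$.

*Proof.* For $0<q'<1$,

$$
\int_0^\infty\log|1-x/s|\,d(s^{q'})=\pi\cot(\pi q')\,x^{q'}. \tag{5.3}
$$

Take $q'=q+\epsilon$ with $\epsilon$ small. By (5.3), the potential of $s^\epsilon\chi_*$ near zero is $(\pi q/q')\cot(\pi q')x^{q'}+O(x)$, uniformly in $\epsilon$. It is therefore positive on an interval $(0,x_0]$ independent of $\epsilon$. On $[x_0,1]$ it converges uniformly to $U_{\chi_*}\ge0$ as $\epsilon\to0$.

Fix $q''\in(q,\frac12)$. The measure $d(s^{q''})$ on $[0,1]$ is at most $2\sigma$. By (5.3), its potential on $[0,1]$ is at least $\pi\cot(\pi q'')x^{q''}$. Put

$$
\chi_1=(1-2\epsilon')\,s^\epsilon\chi_*+\epsilon'\,d(s^{q''}),
$$

choosing first $\epsilon'$ and then $\epsilon$ small. Then $\chi_1\le\sigma$ has mass $m>t$, satisfies $\chi_1([0,s])=O(s^{q'})$, and has $U_{\chi_1}\ge0$ on $[0,1]$.

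Let $\tilde\chi$ be the sum of the images of $\chi_1$ under $s\mapsto\pm\sqrt{1/s-1}$. It is an even measure of mass $2m$. Fix $x\in(0,1)$, and write $v=\sqrt{1/x-1}$ and $U=U_{\chi_1}(x)$. Then

$$
\int\log|v\pm v'|\,d\tilde\chi(v')=U+m\log(1+v^2).
$$

The factors in $\mathcal U(z_w(x))$ have modulus $|v-v'|\,|v+v'-iw|/|1+v^2-iwv|$. So, for the measure $\chi_1$,

$$
\mathcal U(z_w(x))=2U+\frac12\int\log\Bigl(1+\frac{w^2}{(v+v')^2}\Bigr)d\tilde\chi(v')-m\log\Bigl(1+\frac{w^2v^2}{(1+v^2)^2}\Bigr).
$$

The function $y\mapsto\log(1+w^2e^{-y})$ is convex. By Jensen's inequality, the middle term is at least

$$
m\log\Bigl(1+\frac{w^2e^{-U/m}}{1+v^2}\Bigr)\ge m\log\Bigl(1+\frac{w^2}{1+v^2}\Bigr)-U.
$$

Hence $\mathcal U(z_w(x))\ge U\ge0$.

Finally, $s/(1+w)\le|z_w(s)|\le1$. This gives the bound $K_2r^{q'}$. It also shows that deleting sufficiently short end intervals from $\chi_1$ lowers $\mathcal U$ by at most $\eta$ on the curve. ∎

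## 6 The stagnation of GMRES

We use Ball's complex plank theorem [1]: if $y_j$ are unit vectors in a complex Hilbert space and $t_j\ge0$ satisfy $\sum t_j^2\le1$, then some unit vector $b$ has $|y_j^*b|\ge t_j$ for all $j$.

**Lemma 6.1.** Put $\epsilon=1/\log M$. Suppose that $B$ has nonzero eigenvalues $z_0,\dots,z_n$ such that $|z_j|/j^2$ is nondecreasing for $j\ge1$, $|z_0|\le\epsilon|z_1|$ and $|z_n|\le r/4$. Then there is a unit vector $b$ with the following property. If $p(0)=1$ and $\|p(B)b\|\le1$, then $|p|\le M^2$ on the spectrum of $B$, and

$$
\|p(B)b\|\ge1-O(\sqrt\epsilon)-3^{-n}\max_{|z|=r}|p(z)|.
$$

The last term can be omitted if $\deg p\le n$.

*Proof.* Apply Ball's theorem to one unit left eigenvector for each distinct eigenvalue. Use the weight $(1-\epsilon-1/M)^{1/2}$ for $z_0$, the weight $\frac12\sqrt\epsilon\,j^{-3/4}$ for $z_j$ with $j\ge1$, and the weight $1/M$ for the others. An eigenvalue $z$ with weight $t$ then satisfies $t|p(z)|\le\|p(B)b\|$, which gives the first claim.

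Let $\Pi(z)=\prod_{j=0}^n(1-z/z_j)$. The residue theorem gives

$$
\frac1{2\pi i}\oint_{|z|=r}\frac{p(z)}{z\Pi(z)}\,dz=1-\sum_{j=0}^n\ell_jp(z_j),\qquad \ell_j=\prod_{l\ne j}(1-z_j/z_l)^{-1}.
$$

On the circle, $|\Pi|\ge3^n$. The integral vanishes if $\deg p\le n$.

We have $|\ell_0|\le\prod_{l\ge1}(1-\epsilon/l^2)^{-1}=1+O(\epsilon)$. For $j,l\ge1$, we have $|1-z_j/z_l|\ge|1-j^2/l^2|$, and the sine product gives $\prod_{l\le n,\,l\ne j}|1-j^2/l^2|\ge\frac12$. Thus $|\ell_j|\le4\epsilon/j^2$, and

$$
\sum_j|\ell_jp(z_j)|\le(1+O(\sqrt\epsilon))\,\|p(B)b\|.\qquad∎
$$

For $0<s\le\frac12$, define $\theta(s)$ by $\Lambda(\theta(s))=s$, and put $\mathcal N(s)=M\theta(s)$. At $\theta(s)$,

$$
f\le f_1+\varpi,\qquad f\asymp s\,\frac{f_1+\varpi}{1+\varpi}\lesssim s. \tag{6.1}
$$

**Lemma 6.2.** Fix $\varkappa\in(2,3)$. There is a constant $K_1$, depending only on $\varkappa$, with the following property. Let $r\le\frac14$, let $m\to\infty$, and put $r_j=(r/8)(j/m)^\varkappa$. Suppose that $\theta(r)$ is admissible and

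$$
\mathcal N(r_1)\ge M^{2\delta_0},\qquad \mathcal N(r_j)\ge K_1j\quad(1\le j\le m). \tag{6.2}
$$

Then the matrix $B$ of Lemma 4.2 satisfies the hypotheses of Lemma 6.1 with $n=(1-o(1))m$.

*Proof.* Use the strings of one parity. By (4.1), successive logarithms of their moduli near $\log s$ differ by at most an absolute multiple of $1/\mathcal N(s)$. The exceptions are $O(L^2)$ gaps, each of length $O(L^5/\mathcal N(s))$.

Consider the windows $[r_j,\ r_j(1+1/j)^{\varkappa/2-1}]$. For large $K_1$, each contains an eigenvalue modulus unless it meets an exceptional gap. So at most $L^8$ windows are empty. Those with $j\le M^{\delta_0}$ are longer than every gap, so none of them is empty.

Choose one eigenvalue from each nonempty window and renumber. An old index $j$ becomes $j'=(1-o(1))j$. The ratio of the next modulus to the present one is at least

$$
(1+1/j)^{\varkappa/2+1}\ge(1+1/j')^2.
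$$

Take for $z_0$ a string eigenvalue of frequency $\asymp M^{\delta_0-1}$. Since $\theta\Lambda'/\Lambda\asymp1$, the ratio $|z_0/z_1|$ is at most a negative power of $M$. ∎

**Theorem 6.1.** Fix $1<\alpha<2$, the interval, $\gamma\tau$, $\nu>0$ and $0<\delta<1$. As $M\to\infty$ through even values, $\inf_{\omega>0}\psi_k(\omega)\to1$ in each of the following cases:

1. $C$ is superoptimal and $k\le(1-\delta)\kappa_\alpha M^{1-1/(2\alpha)}$.
2. $C$ is T. Chan's circulant and $k\le M^{(\alpha-1)/2-\delta}$.

*Proof.* It suffices to treat an arbitrary sequence $\omega=\omega_M$, and we may pass to subsequences. In each case below $\theta(r)\to0$, so $\epsilon_M$ can be chosen to make $\theta(r)$ admissible. We take $D$ from Lemma 4.2 and $b$ from Lemma 6.1. Let $p$ be the GMRES polynomial for $b$, so that $\|p(B)b\|\le1$.

*T. Chan's circulant.* We may assume $\delta<(\alpha-1)/2$. By (6.1), $f\gtrsim s/M$, so $\mathcal N(s)\gtrsim M^{1-1/\alpha}s^{1/\alpha}$. Take $r=1/\log M$ and $m=\lceil2M^{(\alpha-1)/2-\delta}\rceil$. For $\varkappa$ close to 2 and $\delta_0$ small, $\mathcal N(r_j)\ge jM^{2\delta_0}$. Thus (6.2) holds and $n\ge k$. Lemma 6.1 gives $\|p(B)b\|\to1$.

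*The superoptimal circulant.* Now (6.1) gives $f\gtrsim\min\{s,\ M^{-1/2}(\sqrt s+ws)\}$, so

$$
\mathcal N(s)\gtrsim\min\{Ms^{1/\alpha},\ n_0(\sqrt s+ws)^{1/\alpha}\}. \tag{6.3}
$$

Choose $2<\varkappa<\alpha/(1-q)$. This is possible because $(\alpha-1)^2>0$, and it implies $\varkappa q<1$.

Suppose that $m=O(n_0)$ and $r\ge1/\log M$, and take $\delta_0$ small. At $s=r_j$, the first term of (6.3) exceeds $jM^{3\delta_0}$. The second exceeds $M^{3\delta_0}$ at $j=1$. Put $\varsigma=2\alpha/\varkappa-1\in(0,1)$, and use $\sqrt s+ws\ge\max(\sqrt s,\ w^\varsigma s^{(1+\varsigma)/2})$. For every $j\le m$, the second term is

$$
\gtrsim j\,\frac{n_0}{m}\max\{r^q,\ w^{\varsigma/\alpha}r^{1/\varkappa}\}. \tag{6.4}
$$

If $w\to\infty$, take $m=\lceil3t_*n_0\rceil$ and $r=\max(w^{-\varsigma/\alpha},1/\log M)$. Then (6.2) holds and $n\ge k$, so Lemma 6.1 finishes this case.

It remains to treat a finite limit $w$. By (6.4), condition (6.2) holds with $m=\lfloor c_1r^qn_0\rfloor$ for every fixed small $r$, where $c_1>0$ is independent of $r$. Apply Lemma 5.2 with $t=(1-\delta)t_*$. Since $q'>q$, we can fix $r$ so small that $3K_2r^{q'}<c_1r^q$. Put $\eta=K_2r^{q'}$, and let $\chi$ be the corresponding measure. Choose $K$ so that the frequencies in its support are admissible.

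Because $\chi\le\sigma$, we can select string eigenvalues whose counting measure, divided by $n_0$, converges to the image of $\chi$ under $z_w$. Adjoin their conjugates, and call the resulting nodes $\zeta_l$. There are more than $2tn_0\ge k$ nodes. Since $p$ is real, $|p(\zeta_l)|\le M^2$ at all of them.

By Lemmas 4.1 and 4.2, the nodes have mutual distances at least $e^{-2L^3}$, and a disc of radius $s$ contains $O(1+sn_0)$ of them. So the nodes within distance $s$ of $\zeta_j$ contribute $O(L^3+n_0s\log(1/s))$ to $\sum_{l\ne j}\log|1-\zeta_j/\zeta_l|$. Weak convergence handles the other nodes. Letting $s\to0$, we obtain, uniformly in $j$,

$$
\frac1{n_0}\sum_{l\ne j}\log|1-\zeta_j/\zeta_l|\ge\mathcal U(\zeta_j)-o(1)\ge-\eta-o(1).
$$

Lagrange interpolation now gives

$$
\max_{|z|=r}|p(z)|\le M^2\sum_j\prod_{l\ne j}\frac{1+r/|\zeta_l|}{|1-\zeta_j/\zeta_l|}\le\exp\bigl((3K_2r^{q'}+o(1))n_0\bigr).
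$$

Since $n\sim c_1r^qn_0$, the last term in Lemma 6.1 tends to zero. Hence $\|p(B)b\|\to1$. ∎

## 7 The convergence of GMRES

The upper bounds remove outliers with a perturbation determinant, an idea used in [4, 12].

**Lemma 7.1.** Let $\mathcal C$ be a piecewise smooth Jordan curve symmetric about the real axis. Suppose that $0$ lies outside it and that the spectrum of a matrix $\widetilde B$ lies inside it. Let $Y$ be analytic outside $\mathcal C$, continuous up to $\mathcal C$, real on the real axis, and $O(z^k)$ at infinity. Put

$$
\Delta(z)=\frac{\det(zI-B)}{\det(zI-\widetilde B)},\qquad W(z)=\Delta(z)\overline{\Delta(\bar z)}\,Y(z),
$$

$$
\mathcal M=\oint_{\mathcal C}\bigl(|W(z)/z|+\|W(z)(zI-B)^{-1}\|\bigr)|dz|.
$$

If $|W(0)|>\mathcal M$, then some real polynomial $p$ of degree at most $k$, with $p(0)=1$, satisfies $\|p(B)\|\le\mathcal M/(|W(0)|-\mathcal M)$.

*Proof.* The function $W(z)(zI-B)^{-1}$ is analytic outside $\mathcal C$. Let $p_1$ be the polynomial part of $W$ at infinity. It is real, and $W-p_1=O(1/z)$. So we may replace $p_1$ by $W$ in Cauchy's formula on a large circle, and then shrink the circle:

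$$
p_1(B)=\frac1{2\pi i}\oint_{\mathcal C}W(z)(zI-B)^{-1}dz,\qquad p_1(0)=W(0)+\frac1{2\pi i}\oint_{\mathcal C}\frac{W(z)}z\,dz.
$$

Take $p=p_1/p_1(0)$. ∎

To estimate $\mathcal M$, we use

$$
\Delta(z)(zI-B)^{-1}=\operatorname{adj}\bigl((zI-\widetilde B)^{-1}(zI-B)\bigr)\,(zI-\widetilde B)^{-1}.
$$

**Theorem 7.1.** Under the assumptions of Theorem 6.1, the following hold for large even $M$.

1. Let $C$ be superoptimal, with $\omega\to\infty$ and $\omega=o(M^{\alpha-1/2})$. There is $c>0$ such that $\psi_k(\omega)\le\exp(-cM^{1-q})$ for $k\ge(1+\delta)\kappa_\alpha M^{1-q}$.
2. Let $C$ be superoptimal and $\omega$ fixed. There is $K_\omega$ such that $\psi_k(\omega)\le\exp(-M^{1-q})$ for $k\ge K_\omega M^{1-q}$.
3. Let $C$ be T. Chan's circulant and $\omega=\log M$. Then $\psi_k(\omega)\le\exp(-M^{\delta/3})$ for $k\ge M^{(\alpha-1)/2+\delta}$.

*Proof.* Let $D$ be arbitrary and put $V=(I-iD/\omega)^{-1}$. Sums and products over $j$ run over all $M$ frequencies, with $\theta_j\in(-\pi,\pi]$ and with $f$ and $g$ extended evenly.

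*Preparation for parts 1 and 2.* We have $g\gtrsim f+M^{-1/2}$, so $\sum_j1/g(\theta_j)\lesssim M^{1/2}n_0$. Also $1/\mu\le\varpi=o(M^{-1/2})$. Hence (3.1) and Lemma 3.1(a) give

$$
B=V(Q+E+E'),\qquad Q=C_0^{-1}\widehat C,\qquad \|E\|_1=o(n_0), \tag{7.1}
$$

where $E'$ is thin. The eigenvalues $q_j=f(\theta_j)/g(\theta_j)$ of $Q$ lie in $[0,1+o(1)]$. On $[0,a]$, for any $a<1$, their asymptotic counting measure is $n_0\sigma$. By Lemma 3.1(c), with $y_j=|\theta_j|/\theta_*$,

$$
|1-q_j|\lesssim\min(1,y_j^{-2\alpha}),\qquad q_j\gtrsim\min(1,y_j^{2\alpha}). \tag{7.2}
$$

Weyl's inequalities bound the eigenvalues of $T_0-D/\mu$ below by the ordered values $f(\theta_j)-O(1/\mu)$, after an index shift of $O(\log^2M)$. Every eigenvalue of $T_0-(D+iI)/\mu$ has modulus at least $1/\mu$. Since $\sum_j(1+\mu f(\theta_j))^{-1}=O(1)$, we obtain

$$
|\det(V^{-1}B)|\ge e^{-o(n_0)}\prod_j\frac{f(\theta_j)+1/\mu}{g(\theta_j)}. \tag{7.3}
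$$

*Part 1.* Put $a=a_*$, $Q_a=\max(Q,a)$ and $\widetilde B=VQ_a$. For a small fixed $\eta>0$, let $\mathcal C$ be the ellipse $G_a(z,\infty)=\eta$. Since $V=I+o(1)$, the resolvent of $\widetilde B$ is bounded on and outside $\mathcal C$. The matrix $Q_a-Q$ is bounded and has rank $O(n_0)$. So, on $\mathcal C$,

$$
(zI-\widetilde B)^{-1}(zI-B)=Z+E_1+E_2,\qquad Z=(zI-Q_a)^{-1}(zI-Q),
$$

with $\|E_1\|_1=o(n_0)$ and $E_2$ thin.

The matrix $Z$ is normal. For fixed $0<\eta'<1$, put $Z_1=\max(|Z|,\eta')$. Then $Z_1^{-1}Z$ is a contraction. Factoring out $Z_1$ bounds the determinant and the adjugate of $Z+E_1+E_2$ by $e^{o(n_0)}\det Z_1$. Let $M\to\infty$ and then $\eta'\to0$. Uniformly on $\mathcal C$, this gives

$$
|\Delta(z)|+\|\Delta(z)(zI-B)^{-1}\|\le e^{n_0(\mathcal H(z)+o(1))},\qquad 
\mathcal H(z)=\int_0^a\log\left|\frac{z-s}{z-a}\right|d\sigma(s).
$$

By (7.3), $|\Delta(0)|\ge e^{n_0(\mathcal H(0)-o(1))}$. Here (7.2) controls the logarithmic singularity at zero, and the frequency $0$ contributes only $O(\log M)$.

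The function $\mathcal H(z)+\int_0^aG_a(z,s)\,d\sigma(s)$ is harmonic outside $[a,1]$, including at infinity. It is the real part of an analytic function $\mathcal F$ that is real on the real axis. Let $\Phi$ be the real exterior conformal map with $\log|\Phi|=G_a(\cdot,\infty)$, and take $Y=\Phi^ke^{-2n_0\mathcal F}$. By (5.1) and the choice of $a_*$,

$$
\mathcal M\le e^{k\eta+o(n_0)},\qquad |W(0)|\ge\exp\bigl((k-2t_*n_0)G_a(0,\infty)-o(n_0)\bigr).
$$

For $k=\lceil2(1+\delta)t_*n_0\rceil$ and $\eta$ small, Lemma 7.1 proves part 1.

*Part 2.* Take $\widetilde B=V$. Its eigenvalues lie in a fixed compact subset of the right half-plane. Enclose this set in a circle $\mathcal C$ with real centre $z_c$ and radius smaller than $z_c$. By (7.2), $\|Q-I\|_1=O(n_0)$. So (7.1) bounds $\Delta$ and $\Delta(zI-B)^{-1}$ on $\mathcal C$ by $e^{O(n_0)}$. By (7.2) and (7.3), $|\Delta(0)|\ge e^{-O(n_0)}$. Apply Lemma 7.1 with $Y=(z-z_c)^k$.

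*Part 3.* Now $g\asymp f+1/M$ and $\varpi=o(1/M)$. Put $\widehat C_1=\max(\widehat C,\mu^{-1}\log M)$, which changes $O(\log M)$ eigenvalues of $\widehat C$. By Lemma 3.1(a), $B$ is a thin perturbation of a matrix

$$
\widetilde B=(I+o(1))\,Q_1\,(I+o(1)),\qquad Q_1=C_0^{-1}\widehat C_1.
$$

The spectrum of the positive circulant $Q_1$ lies in $[2\ell,2]$, where $\ell=M^{1-\alpha}$. The matrix $\widetilde B$ is similar to $Q_1^{1/2}(I+o(1))Q_1^{1/2}$, through a similarity with condition number $M^{O(1)}$.

Let $\mathcal C$ be the symmetric triangle with vertex $\ell$, small fixed half-angle $\eta$, and base on $\operatorname{Re}z=3$. The numerical range of $Q_1^{1/2}(I+o(1))Q_1^{1/2}$ lies inside $\mathcal C$, at distance $\gtrsim\ell$ from it. Thus the resolvent of $\widetilde B$ is $M^{O(1)}$ on $\mathcal C$, and (3.3) bounds $\Delta$ and $\Delta(zI-B)^{-1}$ there by $e^{O(L)}$. Since $\|B^{-1}\|=M^{O(1)}$, it also gives $|1/\Delta(0)|\le e^{O(L)}$.

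The exterior angle at $\ell$ is $2\pi-2\eta$. The exterior conformal map $\Phi$ of the triangle therefore satisfies $\log|\Phi(0)|\gtrsim\ell^{\pi/(2\pi-2\eta)}$. For small $\eta$, we get $k\log|\Phi(0)|\ge M^{\delta/2}$. Apply Lemma 7.1 with $Y=\Phi^k$. ∎

**Remark 7.1.** In part 1, complex GMRES does not need the factor $\overline{\Delta(\bar z)}$. The same proof, with $Y=\Phi^ke^{-n_0\mathcal F}$, shows that $(\frac12+\delta)\kappa_\alpha M^{1-q}$ complex steps suffice. With this circulant, the real block form therefore needs asymptotically at least twice as many steps in the worst case.

## 8 Implementation and complexity

Theorems 6.1 and 7.1 give the counts announced in the introduction.

**Corollary 8.1.** Keep the data of Theorem 6.1 fixed, and fix a tolerance $\varepsilon\in(0,1)$. Let $k_\varepsilon(\omega)$ be the least $k$ with $\psi_k(\omega)\le\varepsilon$. As $M\to\infty$ through even values,

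$$
\min_{\omega>0}k_\varepsilon(\omega)=
\begin{cases}
(\kappa_\alpha+o(1))\,M^{1-1/(2\alpha)}&\text{for the superoptimal circulant},\\[2pt]
M^{(\alpha-1)/2+o(1)}&\text{for T. Chan's circulant}.
\end{cases}
$$

Both estimates are attained by $\omega=\log M$. For the superoptimal circulant and every fixed $\omega$, $k_\varepsilon(\omega)\asymp M^{1-1/(2\alpha)}$.

Each step applies $A$ and $P^{-1}$ by FFT in $O(M\log M)$ operations, in addition to orthogonalization. The number of these applications grows as a power of $M$ for both circulants, however the parameter is tuned.

Lemma 3.1 also suggests why the two circulants look so different in [8]. At frequency zero, the superoptimal circulant has eigenvalue about $\mu a_2/a_1$, which is a fixed fraction of $\|T\|$. T. Chan's circulant has eigenvalue about $\mu a_1/M$. The spectra reported in [8] indicate that $\mu$ is much smaller than $M$ on its grids. T. Chan's defect is then still hidden by the shift $\omega+1$, although it grows like $M^{\alpha-1}$. This is only an interpretation: the theorems are asymptotic and worst-case, and they do not predict the count 220 for one particular right-hand side.

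## 9 The concluding remarks

For the one-dimensional LICD systems with fixed time step, no choice of the splitting parameter makes CNAS mesh independent, in the worst case, with the optimal or the superoptimal circulant. For the superoptimal circulant, the best possible performance has a sharp threshold with the explicit constant (1.2). The obstruction already occurs for a small, nearly constant diagonal term. These results do not concern Strang's circulant, which is the one analysed in [8].

We have not determined the leading constant for fixed $\omega$, or the exact exponent for T. Chan's circulant at fixed $\omega$. Other open cases are a prescribed soliton profile and right-hand side, time steps that shrink with $h$, and higher dimensions.
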